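# Separating Blocks: A Short Proof That Shallow Decision Forests Fit Choice Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Mišić (2022) proved that decision forests represent every choice model and that, with high probability, depth $O(\log M)$ suffices to fit arbitrary data on $M$ random assortments of $N$ products. Their proof of the depth guarantee is an induction over nearly balanced splits and conditional distributions. In this paper, we prove it with one direct construction and one union bound. We cut the products into disjoint blocks and observe that a single block on which the assortments all differ is enough. The argument gives depth $\lceil 3\log_2 M\rceil+2$ and lowers the failure probability from $O(M^2\,2^{-CN/\log_2 M})$ to $M\,2^{-N/3}$. The same construction yields their universality theorem, their worst-case complexity bounds and their explicit finite-sample bound.

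## 1. Introduction

A firm that plans its assortments from sales records needs a choice model that can reproduce those records. The decision forest model of Chen and Mišić (2022) can always do so. It describes a population as a mixture of customer types, each of which checks for the presence of some products and then makes a purchase. Since deep trees are hard to estimate and to interpret, the central theoretical question is how few checks are needed.

A small example shows our approach. In the subscription experiment of Ariely (2008), which Chen and Mišić use to motivate their model, the assortment $\{1,3\}$ produces shares $(0.68,0.32)$ and the assortment $\{1,2,3\}$ produces shares $(0.16,0,0.84)$. One check, for product 2, tells a customer which assortment she faces. After that she can choose with whatever probabilities the data prescribe for it. To fit the data, then, it is enough to tell the historical assortments apart. For random assortments, this is a birthday problem.

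Our contributions are as follows.

1. **Logarithmic depth.** We give a short proof of the logarithmic depth theorem of Chen and Mišić (their Theorem 3), with a stronger probability bound. The whole proof consists of Sections EC.1.1 and EC.1.4. It uses no induction, conditioning or concentration inequality.

2. **Universality and worst-case complexity.** The same construction gives their Theorems 1 and 2 in a few lines each. It needs no repair of invalid trees and no polyhedral theory.

3. **Explicit constants.** Chen and Mišić deduce their Theorem 3 from a two-parameter finite-sample bound. With one additional binomial estimate, we recover that bound for all values of its parameters.

Section 2 discusses earlier work. Section 3 defines the model and states the construction, Section 4 states the complexity guarantees, and Section 5 concludes. The proofs appear in the electronic companion that follows the references.

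## 2. Literature Review

We discuss work on decision forests (Section 2.1), followed by the sources of the ideas that we use (Section 2.2).

### 2.1. Decision Forest Models

The closest work is Chen and Mišić (2022), which contains the only proof of the logarithmic depth theorem that we know. It divides the assortments recursively. At every node, it uses Hoeffding's inequality to find a product that splits the remaining assortments almost evenly, and it reserves a fresh set of candidate products for each level. Conditioning on a successful split changes the law of the assortments, so the induction runs over a supremum of failure probabilities across a family of distributions. The base case is their worst-case theorem, and further lemmas merge forests and delete repeated checks.

We keep their idea of obtaining independence from disjoint sets of products, but arrange the sets differently. They use about $\log M$ sets of about $N/\log M$ products, and need a success at every node. We use about $N/\log M$ sets of about $\log M$ products, and need one success in total. This is what removes the recursion.

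Akchen and Mišić (2021) show that depth also governs the hardness of assortment optimization under the model. Chen, Gallego and Tang (2019) study a closely related model and estimate it by random forests. We recall that early versions of their preprint also prove a representation theorem, with $N2^{N-1}+1$ trees by Carathéodory's theorem, and we do not claim this count as new.

### 2.2. Other Areas

Both of our ingredients are known. The first is that a stochastic choice rule is a mixture of deterministic ones. Chen and Mišić form the mixture with a product measure. We use cumulative probabilities, which is the standard quantile coupling and underlies the progressive representation of Filiz-Ozbay and Masatlioglu (2023).

The second is that slightly more than $2\log_2 M$ random binary tests usually distinguish $M$ objects. This goes back to Rényi (1961, 1965). The version in which up to $r$ objects may remain together arises in the analysis of tries and extendible hashing (Flajolet 1983). For the explicit constants, we bound a tail by a binomial moment, as in Schmidt, Siegel and Srinivasan (1995).

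Our contribution is to reduce the depth theorem to these elementary facts. We prove everything that we use.

## 3. Decision Forest Customer Choice Model

We recall the model in Section 3.1, state our construction in Section 3.2 and apply it to universality in Section 3.3.

### 3.1. Choice Data, Trees and Forests

Let $\mathcal N=\{1,\dots,N\}$ be the products and let $0$ denote no purchase. An *assortment* is a set $S\subseteq\mathcal N$. *Data* on a collection $\mathcal S$ of assortments assign to each $S\in\mathcal S$ a probability distribution $(v_{o,S})_o$ supported on $S\cup\{0\}$. A *choice model* is data on all $2^N$ assortments.

A *purchase decision tree* is a rooted binary tree with labeled nodes, in which every non-leaf node, or *split*, has two children. An assortment $S$ travels down from the root, turning left at a split whose label is in $S$ and right otherwise. The tree chooses the label of the leaf that $S$ reaches. As in Chen and Mišić (2022), the labels obey three rules.

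- **Requirement 1:** Splits are labeled by products.
- **Requirement 2:** A leaf is labeled by $0$ or by a product at which the path to that leaf turns left.
- **Requirement 3:** No product labels two splits on the same root-to-leaf path.

The *depth* of a tree is the largest number of nodes on a root-to-leaf path. By Requirement 3, it never exceeds $N+1$.

A *decision forest model* $(F,\boldsymbol\lambda)$ is a set $F$ of such trees with a probability distribution $\boldsymbol\lambda$ on it. Its *size* is $|F|$. Its *depth* and *leaf complexity* are the largest depth and the largest number of leaves among its trees. It *fits* the data if
$$
\sum_{t\in F}\lambda_t\,\mathbb I\{t\text{ chooses }o\text{ from }S\}=v_{o,S}
\qquad\text{for all }S\in\mathcal S,\ o\in\mathcal N\cup\{0\}.
$$

### 3.2. Separating Trees

A *query tree* is a tree that obeys Requirements 1 and 3 and has unlabeled leaves. It *separates* $\mathcal S$ if distinct members of $\mathcal S$ reach distinct leaves.

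For $B\subseteq\mathcal N$, let $T_B$ be the query tree that checks all products of $B$, in increasing order, along every path. It has depth $|B|+1$. Two assortments $S,S'$ reach the same leaf of $T_B$ exactly when $S\cap B=S'\cap B$.

**Lemma 1.** *If a query tree of depth $D$ with $L$ leaves separates $\mathcal S$, then any data on $\mathcal S$ are fit by a forest of depth at most $D+1$, leaf complexity at most $2L$ and size at most $1+\sum_{S\in\mathcal S}|S|$.*

The proof is in Section EC.1.1. The query tree identifies the assortment, and one uniform random number selects the purchase. The extra level checks that the selected product is present, as Requirement 2 demands.

### 3.3. Universality

Applying Lemma 1 to $T_{\mathcal N}$ gives Theorem 1 of Chen and Mišić, together with a bound on the size (Section EC.1.2).

**Theorem 1.** *Every choice model on $N$ products is fit by a forest of depth at most $N+1$ and size at most $N2^{N-1}+1$.*

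## 4. Model Complexity Guarantees

We now consider $M$ historical assortments, first arbitrary (Section 4.1) and then random (Sections 4.2 and 4.3).

### 4.1. Arbitrary Assortments

The next statement is Theorem 2 of Chen and Mišić, whose size bound is $M(N+1)+1$. It is proved in Section EC.1.3 and is not needed for Theorem 3.

**Theorem 2.** *Any data on $M\ge1$ distinct assortments are fit by a forest of depth at most $\min\{M+1,N+1\}$, leaf complexity at most $2M$ and size at most $MN+1$.*

### 4.2. Logarithmic Depth Suffices for Random Assortments

From here on, $S_1,\dots,S_M$ are independent and uniformly distributed over the $2^N$ assortments, and $\mathcal S=\{S_1,\dots,S_M\}$. Let $f(D)$ be the probability that *some* data on $\mathcal S$ cannot be fit by a forest of depth at most $D$. A bound on $f$ therefore covers data chosen after the assortments are drawn.

Theorem 3 of Chen and Mišić states that depth $O(\log_2 M)$ suffices with failure probability $O(M^2\,2^{-CN/\log_2 M})$, for a constant $C>0$. Our main result is a short proof of the following stronger form.

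**Theorem 3.** *For all $N\ge1$ and $M\ge2$,*
$$
f\big(\lceil 3\log_2 M\rceil+2\big)\le M\,2^{-N/3}.
$$

Since $\log_2M\ge1$, this implies their statement with $C=1/3$. The proof, in Section EC.1.4, shows more generally that for every integer $d\ge1$,
$$
f(d+2)\le\left[\binom M2\,2^{-d}\right]^{\lfloor N/d\rfloor}. \tag{1}
$$

For comparison, take their example with $N=10000$, $M=2000$ and depth 33. Their sharper estimate of the failure probability is $5.63\times10^{-25}$. In (1) with $d=31$, the bracket is below $10^{-3}$ and the exponent is 322, so $f(33)<10^{-966}$.

### 4.3. Explicit Constants

Smaller blocks suffice if we allow a few assortments to agree on a block and separate them afterwards. This gives the following bound, proved in Section EC.1.5.

**Proposition 1.** *Let $\epsilon\in(0,1)$ and $k=\epsilon^2/(2(2-\epsilon)^2)$. Let $d,r$ be positive integers with $M\le r(2-\epsilon)^d$, and let $q=\lfloor N/d\rfloor$. Then*
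$$
f(d+r+1)\le 2^{-qd(kr-1)}.
$$

The finite-sample theorem in the electronic companion of Chen and Mišić, where $d$ and $r$ are written $\bar d$ and $M_0$, gives the bound $(2^d-1)\,2^{-q(kr-1)}$ at the same depth. If $kr\le1$, their bound is at least 1 and holds trivially. If $kr>1$, it is at least as large as ours. Hence Proposition 1 implies their theorem in every case.

## 5. Conclusions

A decision forest can fit any data with one more level than is needed to tell the historical assortments apart. This observation gives all three representation theorems of Chen and Mišić. For random assortments, it reduces the logarithmic depth guarantee to a birthday bound repeated over independent blocks of products.

---

# Electronic Companion

## EC.1. Proofs

### EC.1.1. Proof of Lemma 1

For each $S\in\mathcal S$, cut $[0,1)$ into half-open intervals $I_{o,S}$ of lengths $v_{o,S}$, one for each $o\in S\cup\{0\}$. Given $u\in[0,1)$, complete the query tree to a tree $t_u$ as follows.

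Label by $0$ every leaf that no member of $\mathcal S$ reaches. Any other leaf is reached by exactly one $S\in\mathcal S$. Let $o\in S\cup\{0\}$ be the option with $u\in I_{o,S}$.

- If $o=0$, or if $o$ is already checked on the path to the leaf, label the leaf by $o$. In the second case the path turns left at $o$, because $o\in S$.
- Otherwise, replace the leaf by a split on $o$, with left leaf $o$ and right leaf $0$.

The tree $t_u$ obeys Requirements 1–3, has depth at most $D+1$ and has at most $2L$ leaves. From each $S\in\mathcal S$ it chooses the option $o$ with $u\in I_{o,S}$. If $u$ is uniform on $[0,1)$, it therefore chooses $o$ with probability $v_{o,S}$. Thus the distribution of $t_u$ is a decision forest model that fits the data.

Finally, $S$ contributes at most $|S|$ cut points. Together the cut points divide $[0,1)$ into at most $1+\sum_{S\in\mathcal S}|S|$ intervals, and $t_u$ is constant on each. ∎

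### EC.1.2. Proof of Theorem 1

The tree $T_{\mathcal N}$ separates all assortments, and $\sum_{S\subseteq\mathcal N}|S|=N2^{N-1}$. Apply Lemma 1. The depth is at most $N+1$ by Requirement 3. ∎

### EC.1.3. Proof of Theorem 2

We use the splitting step from Chen and Mišić's proof, applied to a single query tree.

**Lemma 2.** *Any $m\ge1$ distinct assortments are separated by a query tree with $m$ leaves and depth at most $m$ that checks only products contained in some, but not all, of them.*

*Proof.* For $m=1$, take a single leaf. For $m>1$, split on a product contained in some but not all of the assortments, and apply induction to the two nonempty parts. Each part agrees on that product, so it is not checked again. The leaf counts add up to $m$, and the depth is at most $1+(m-1)$. ∎

Theorem 2 follows from Lemma 2 with $m=M$, Lemma 1 and the general depth bound $N+1$. ∎

### EC.1.4. Proof of Theorem 3

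Fix $d\ge1$ and fix $q=\lfloor N/d\rfloor$ disjoint blocks of $d$ products each. Call a block $B$ *bad* if $S_i\cap B=S_j\cap B$ for some $i<j$.

A given pair agrees on $B$ with probability $2^{-d}$, so $B$ is bad with probability at most $\binom M2 2^{-d}$. The indicators $\mathbb I\{p\in S_i\}$ are independent, so disjoint blocks are bad independently. If some block $B$ is not bad, then $T_B$ separates $\mathcal S$, and Lemma 1 fits any data with depth at most $d+2$. This proves (1), which is trivial when $q=0$.

Now take $d=\lceil3\log_2M\rceil$. Then $\binom M2\le M^2\le2^{2d/3}$ and $qd\ge N-(d-1)\ge N-3\log_2M$. Hence
$$
f(d+2)\le2^{-qd/3}\le M\,2^{-N/3}. \qquad ∎
$$

### EC.1.5. Proof of Proposition 1

**Main Proof.** Take the same $q$ blocks of $d$ products. This time, call $B$ *bad* if more than $r$ of the $M$ draws have the same intersection with $B$.

Suppose that some block $B$ is not bad. At each leaf of $T_B$ that members of $\mathcal S$ reach, attach the tree that Lemma 2 provides for those members. They agree on $B$, so no product of $B$ is checked again. The result is a separating query tree of depth at most $d+r$, and Lemma 1 fits any data with depth at most $d+r+1$.

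The number $X$ of draws that have a prescribed intersection with a fixed block is Binomial$(M,2^{-d})$. We show below that
$$
\mathbb P(X>r)\le2^{-dkr}. \tag{EC.1}
$$
There are $2^d$ possible intersections, so a block is bad with probability at most $2^{-d(kr-1)}$. By independence, all $q$ blocks are bad with probability at most $2^{-qd(kr-1)}$, as claimed.

**Proof of (EC.1).** We may assume $M>r$, since otherwise the probability is zero. Put $a=2-\epsilon$ and $j=\lceil\epsilon r\rceil\le r$. Markov's inequality for $\binom Xj$ gives
$$
\mathbb P(X>r)\le\frac{\binom Mj2^{-dj}}{\binom rj}=\prod_{i=0}^{j-1}\frac{M-i}{2^d(r-i)}. \tag{EC.2}
$$

Fix $i<j$, and let $s=i/r\in[0,\epsilon)$ and $b=(a-s)/(1-s)$. Since $a=s+(1-s)b$, convexity of $x\mapsto x^d$ gives $a^d\le s+(1-s)b^d$. Together with $M\le ra^d$, this yields
$$
\frac{M-i}{r-i}\le\frac{a^d-s}{1-s}\le b^d.
$$
Also, because $1+x\ge2^x$ on $[0,1]$,
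$$
\frac2b=1+\frac{\epsilon-s}{a-s}\ge1+\frac{\epsilon-s}{a}\ge2^{(\epsilon-s)/a}.
$$
The $i$th factor in (EC.2) is therefore at most $2^{-d(\epsilon-i/r)/a}$. Finally, $j-1<\epsilon r\le j$ implies
$$
\sum_{i=0}^{j-1}\Big(\epsilon-\frac ir\Big)=j\Big(\epsilon-\frac{j-1}{2r}\Big)\ge\frac{\epsilon^2r}{2}.
$$
Thus $\mathbb P(X>r)\le2^{-dr\epsilon^2/(2a)}\le2^{-dkr}$, since $k=\epsilon^2/(2a^2)$ and $a>1$. ∎
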